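\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\indep}{\perp\!\!\!\perp}

\title{A Short Proof of Consistency for the Enhanced\\ Cross-Sectional HIV Incidence Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
HIV incidence can be estimated from one survey by testing HIV-positive participants for recent infection. Bannick et al.\ (2023) made this approach more precise by adding the results of earlier HIV tests, and proved that their enhanced estimator is consistent. We give a shorter proof under the same assumptions. Each participant contributes a score to the numerator of the estimator and a duration to its denominator. As a function of time since infection, the mean score vanishes for long-standing infections, and the area under it is exactly that duration. Consistency follows from the law of large numbers. The same identity gives the mean shadow time, and it gives the delta-method variance without computing a covariance matrix.
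\end{abstract}

\section{Introduction}

HIV prevention programs are judged by their effect on incidence, but following a cohort until enough infections occur is slow and expensive. An alternative, going back to \citet{bq}, is to survey the population once and use a recent infection testing algorithm (RITA) to count recent infections. When long-standing infections never test recent, this count has a simple expectation: the rate of new infections multiplied by the mean time spent testing recent. This is the principle of the snapshot estimator \citep{kb}.

Many RITAs do misclassify some long-standing infections. \citet{kassanjee} corrected for these errors, and \citet{gb} set out conditions under which the correction is valid. Related estimators account for diagnosis and treatment \citep{fellows}, population heterogeneity \citep{wang}, and selective attendance \citep{pan}. \citet{bannick} proposed an \emph{enhanced estimator}, in which an earlier HIV test overrules the RITA whenever it settles whether the infection is recent. Their main theoretical result is that this estimator is consistent.

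Their proof, the only one we know, expands the probability of a recent classification into three integrals over all infection durations. Two of these involve the distribution of long-standing infections, which the model leaves unspecified. Each of the two is evaluated by passing to a complementary event, in one case after introducing and exchanging a further integral over the prior test time. The resulting terms are collected and the equation is solved for incidence.

In this paper, we avoid that calculation by applying the snapshot principle to a signed score. We first subtract from each participant's classification the false recent rate appropriate to that participant. The score then has mean zero at every long duration, so the unspecified distribution never enters. The integral of its mean is the participant's term in the denominator, so there is no equation to solve. The complete proof is in Appendices~\ref{app:identity} and~\ref{app:consistency}. We then recover the shadow time and the variance from the same identity.

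Several ingredients are borrowed. The snapshot principle is that of \citet{kb}. The test-recent probability minus the false recent rate appears as a weight in Section 2.5 of \citet{gb}, and the population average of our mean score appears in the shadow time formula of \citet{bannick}. Both papers obtain these weights after deriving the estimator, in order to study its bias. Our contribution is to obtain the weight first, for a single participant, and let it replace the derivation. Our bound on the error from estimating the test-recent function is the one in Web Appendix B.2 of \citet{bannick}. No result of these papers is assumed in the proofs.

\section{Methodology}

Section~\ref{sec:estimator} recalls the estimator and assumptions of \citet{bannick}. Section~\ref{sec:main} states the consistency theorem, and Section~\ref{sec:further} treats the shadow time and variance.

A survey at calendar time $t_{cs}$ enrolls $N$ independent and identically distributed individuals. Let $D_i$ indicate that individual $i$ is HIV-positive, and put $N_{pos}=\sum_iD_i$ and $N_{neg}=N-N_{pos}$. The prevalence is $p=\Pr(D_i=1)\in(0,1)$. The incidence is the hazard of infection at $t_{cs}$, that is, $\lambda=g(t_{cs})/(1-p)$, where $g$ is the density of the calendar time of infection. All remaining individual variables, and their distributions and expectations, refer to an HIV-positive individual. We drop the index $i$ when possible and write $I(\cdot)$ for an indicator.

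Let $U$ be the unobserved duration of infection, and call the infection recent if $U\le T^*$, for a fixed $T^*>0$. Let $R$ indicate that the RITA reports a recent infection, and let $\phi(u)=\Pr(R=1\mid U=u)$. The mean duration of recent infection (MDRI) is $\Omega=\int_0^{T^*}\phi(u)\,du$. The false recent rate (FRR), $\beta$, is the probability that $R=1$ for a non-recent infection. A calibration study supplies estimates $\hat\Omega$, $\hat\beta$ and $\hat\phi$.

\subsection{\citet{bannick} Estimator}\label{sec:estimator}

\subsubsection{The PT-RITA and its characteristics}

Let $Q$ indicate that an earlier HIV test is available, and let $T\in[0,\tau]$ be the time since that test, where $\tau<\infty$. Set $T=0$ if $Q=0$. As in the original model, results are accurate: the earlier test was negative exactly when $U<T$. Write
\[
A=Q\,I(T\le T^*),\qquad B=Q\,I(T\ge T^*),\qquad M=\max(\tau,T^*).
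\]
A negative result with $A=1$ shows that $U<T^*$, and a positive result with $B=1$ shows that $U\ge T^*$. The prior-test RITA (PT-RITA) overrules $R$ in these two situations.

\begin{definition}[PT-RITA Classification]\label{def:pt}
The PT-RITA indicator of recent infection is
\[
R^{PT}=R+A(1-R)\,I(U<T)-BR\,I(U\ge T).
\]
\end{definition}

Under Assumptions~\ref{as:assay} and~\ref{as:timing} below, the PT-RITA has MDRI
\begin{equation}\label{eq:mdri}
\Omega^{PT}=\Omega+E\left[A\int_0^T\{1-\phi(u)\}\,du\right],
\end{equation}
and its FRR is at most that of the RITA. These facts are not needed for consistency; we check them in Appendix~\ref{app:characteristics} for completeness.

\subsubsection{The estimator and its assumptions}

With $N_{rec}^{PT}=\sum_{i:D_i=1}R_i^{PT}$, the enhanced estimator is
\begin{equation}\label{eq:est}
\hat\lambda=\frac{N_{rec}^{PT}-\hat\beta\sum_{i:D_i=1}(1-B_i)}
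{N_{neg}\Big(\hat\Omega+N_{pos}^{-1}\sum_{i:D_i=1}\Big[A_i\int_0^{T_i}\{1-\hat\phi(u)\}\,du-\hat\beta(T^*-B_iT_i)\Big]\Big)}.
\end{equation}
We set $\hat\lambda=0$ if this involves division by zero. Without prior tests, \eqref{eq:est} is the estimator of \citet{kassanjee}. The assumptions are those of \citet{bannick}, with the same numbering.

\begin{assumption}[Constant FRR]\label{as:frr}
For all $u\ge T^*$, $\phi(u)=\beta$.
\end{assumption}

\begin{assumption}[Uniform Infection Times]\label{as:uniform}
For all $u\in[0,M]$, $g(t_{cs}-u)=g(t_{cs})$.
\end{assumption}

The density of $U$ is $g(t_{cs}-u)/p$, so Assumption~\ref{as:uniform} says that on $[0,M]$ it equals the constant
\[
\theta=\lambda(1-p)/p.
\]
The distribution of $U$ beyond $M$ is unrestricted.

\begin{assumption}[Assay Independent of Prior Testing]\label{as:assay}
$R\indep(Q,T)\mid U$.
\end{assumption}

\begin{assumption}[Duration Independent of Prior Testing]\label{as:timing}
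$U\indep(Q,T)$.
\end{assumption}

\begin{assumption}[Consistent Calibration]\label{as:cal}
The function $\hat\phi$ is integrable on $[0,\tau]$. As $N\to\infty$, each of $\hat\Omega-\Omega$, $\hat\beta-\beta$ and $\int_0^\tau|\hat\phi(u)-\phi(u)|\,du$ tends to zero in probability.
\end{assumption}

The conditions on $\hat\Omega$ and $\hat\beta$ are stated just before Assumption 5 in the original paper; we have included them in it.

\subsection{The enhanced estimator as a snapshot estimator}\label{sec:main}

We name the two quantities that one individual contributes to \eqref{eq:est}.

\begin{definition}[Score and Window]\label{def:score}
The score $Y$ and the window $W$ of an HIV-positive individual are
\[
Y=R^{PT}-\beta(1-B),\qquad
W=\Omega-\beta T^*+A\int_0^T\{1-\phi(u)\}\,du+\beta BT.
\]
Replacing $(\Omega,\beta,\phi)$ by $(\hat\Omega,\hat\beta,\hat\phi)$ gives $\hat Y$ and $\hat W$. We write $w=E(W)$.
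\end{definition}

In this notation, \eqref{eq:est} reads
\begin{equation}\label{eq:ratio}
\hat\lambda=\frac{N_{pos}}{N_{neg}}\cdot\frac{\sum_{i:D_i=1}\hat Y_i}{\sum_{i:D_i=1}\hat W_i}.
\end{equation}
The amount subtracted in $Y$ has a direct meaning. A person infected long ago is misclassified with probability $\beta$, unless an old test corrects the error, so that person's own FRR is $\beta(1-B)$. On average, therefore, the score behaves like a test with no false recent results, which is what the snapshot principle requires.

\begin{theorem}[Consistency]\label{thm:main}
Under Assumptions~\ref{as:frr}--\ref{as:timing},
\begin{equation}\label{eq:identity}
E(Y\mid Q,T)=\theta W.
\end{equation}
If Assumption~\ref{as:cal} also holds and $w\ne0$, then $\hat\lambda\to\lambda$ in probability as $N\to\infty$.
\end{theorem}

See Appendices~\ref{app:identity} and~\ref{app:consistency} for the proof. Averaging \eqref{eq:identity} gives $\Pr(R^{PT}=1)=\beta\{1-E(B)\}+\theta w$, the identification formula in Web Appendix B.1 of \citet{bannick}.

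\begin{remark}
The conditions $0<p<1$ and $w\neq0$ are implicit in the original result, whose derivation divides by $p$, $1-p$ and $w$. Since $W\ge\Omega-\beta T^*$, we have $w>0$ for every RITA with $\Omega>\beta T^*$.
\end{remark}

\begin{remark}
The distribution of $T$ on $[0,\tau]$ is arbitrary. It may have an atom at $T^*$, where $A=B=1$, and $\tau$ may lie on either side of $T^*$. The theorem does not require $\hat\Omega$ to be computed from $\hat\phi$, or the calibration study to be independent of the survey.
\end{remark}

\subsection{Shadow time and variance}\label{sec:further}

The proof of Theorem~\ref{thm:main} rests on the mean score at duration $u$, which turns out to be
\begin{equation}\label{eq:kernel}
k(u)=\phi(u)-\beta+I(u<T)\big[A\{1-\phi(u)\}+\beta B\big].
\end{equation}
This function depends on the individual's $(Q,T)$. Its average, $K(u)=E\{k(u)\}$, is the weight that the estimator gives to incidence $u$ time units before the survey (see Appendix~\ref{app:shadow}).

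\begin{proposition}[Shadow Time]\label{prop:shadow}
Keep the conditions of Theorem~\ref{thm:main}, but replace Assumption~\ref{as:uniform} by the condition that $U$ has density $(\lambda+\rho u)(1-p)/p$ on $[0,M]$. Then $\hat\lambda\to\lambda+\rho\omega^*$ in probability, where
\[
\omega^*=\frac1w\int_0^M uK(u)\,du.
\]
\end{proposition}

Substituting \eqref{eq:kernel} gives the formula in Remark 2 of \citet{bannick}.

Those authors also compute a delta-method variance $V$ for $\log\hat\lambda$, extending \citet{gao}. It is the variance of the linear approximation to $\log\hat\lambda$ in certain survey totals and calibration estimates, which we list in Appendix~\ref{app:variance}. Denote the calibration errors by
\[
\epsilon=\hat\beta-\beta,\qquad
\delta=\hat\Omega-\Omega-T^*\epsilon,\qquad
\eta(t)=\int_0^t\{\hat\phi(u)-\phi(u)\}\,du.
\]
Put $c=1-B+\theta BT$ and $\xi=\theta A\,\eta(T)-c\,\epsilon$, and let $m$ be the mean of $\xi$ given the calibration data.

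\begin{proposition}[Delta-Method Variance]\label{prop:var}
Let Assumptions~\ref{as:frr}--\ref{as:timing} hold with $\lambda>0$ and $w>0$. Suppose that the calibration study is independent of the survey, and that $\epsilon$, $\delta$ and $\eta(t)$, $t\le\min(\tau,T^*)$, have mean zero and bounded second moments. Then
\begin{equation}\label{eq:var}
V=\frac{1}{Np(1-p)}
+\frac{E\{(Y-\theta W)^2\}+E(\xi^2)-pE(m^2)}{Np\,\theta^2w^2}
+\frac{E\{(m-\theta\delta)^2\}}{\theta^2w^2}.
\end{equation}
\end{proposition}

The first term comes from estimating prevalence, and the second from sampling HIV-positive individuals. The third is calibration error, which a larger survey does not reduce. As in the original paper, $V$ is the variance of a linear approximation, not the finite-sample variance of $\log\hat\lambda$.

\section{Discussion}

The simplification comes from centering before integrating. The probability of a recent classification receives contributions from infections of every age, so computing it requires accounting for the part of their distribution that is not modeled. The mean score receives no contribution from that part. Holding the prior test time fixed also removes the need to integrate over it, and yields the conditional identity \eqref{eq:identity}. That identity in turn shortens the variance calculation, because it makes the residual $Y-\theta W$ uncorrelated with the calibration terms.

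The proof shows how much of each assumption is used. Assumptions~\ref{as:uniform} and~\ref{as:timing} serve only to ensure that, given $(Q,T)$, the density of $U$ equals $\theta$ on $[0,\max(T,T^*)]$. Theorem~\ref{thm:main} therefore holds with this single condition in their place. The condition remains substantive, and it can fail when infection prompts people to seek testing. The cautions of \citet{bannick} about such behavior, and about misreported results, still apply.

\appendix

\section{Characteristics of the PT-RITA}\label{app:characteristics}

If $U=u<T^*$, the last term in Definition~\ref{def:pt} is zero. Assumptions~\ref{as:assay} and~\ref{as:timing} then give
\[
\Pr(R^{PT}=1\mid U=u)=\phi(u)+\{1-\phi(u)\}E\{A\,I(u<T)\},
\]
and integrating over $[0,T^*]$ gives \eqref{eq:mdri}. If $U>T^*$, the middle term in Definition~\ref{def:pt} is zero, so $R^{PT}\le R$ and the FRR cannot increase. \qed

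\section{The Enhanced Estimator}

\subsection{Proof of Theorem~\ref{thm:main}: The Identity}\label{app:identity}

Condition on $Q$, $T$ and $U=u$. By Definitions~\ref{def:pt} and~\ref{def:score},
\[
Y=R-\beta+A(1-R)\,I(u<T)+B\{\beta-R\,I(u\ge T)\},
\]
and $R$ has mean $\phi(u)$ by Assumption~\ref{as:assay}. If $B=1$ and $u\ge T$, then $u\ge T^*$ and $\phi(u)=\beta$ by Assumption~\ref{as:frr}. The last term therefore has mean $\beta B\,I(u<T)$, and
\[
E(Y\mid U=u,Q,T)=\phi(u)-\beta+I(u<T)\big[A\{1-\phi(u)\}+\beta B\big]=k(u).
\]
Since $\phi-\beta$ vanishes from $T^*$ onward, $k$ vanishes from $\max(T,T^*)\le M$ onward, and its integral is $W$ by Definition~\ref{def:score}. Given $(Q,T)$, the duration $U$ has density $\theta$ on $[0,M]$, by Assumptions~\ref{as:uniform} and~\ref{as:timing}. Hence
\[
E(Y\mid Q,T)=\theta\int_0^Mk(u)\,du=\theta W. \tag*{\qedsymbol}
\]

\subsection{Proof of Theorem~\ref{thm:main}: Consistency}\label{app:consistency}

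Since $|B_iT_i-T^*|\le M$, every HIV-positive individual satisfies
\[
|\hat Y_i-Y_i|\le|\hat\beta-\beta|,\qquad
|\hat W_i-W_i|\le|\hat\Omega-\Omega|+M|\hat\beta-\beta|+\int_0^\tau|\hat\phi(u)-\phi(u)|\,du.
\]
These bounds do not depend on $i$, and they tend to zero in probability by Assumption~\ref{as:cal}. As $Y$ and $W$ are bounded, the law of large numbers gives
\[
\frac{N_{pos}}{N}\to p,\qquad
\frac1N\sum_{i:D_i=1}\hat Y_i\to pE(Y),\qquad
\frac1N\sum_{i:D_i=1}\hat W_i\to pw\neq0
\]
in probability. By \eqref{eq:ratio},
\begin{equation}\label{eq:limit}
\hat\lambda\to\frac{p}{1-p}\cdot\frac{E(Y)}{w}\quad\text{in probability}.
\end{equation}
By \eqref{eq:identity}, $E(Y)=\theta w$, so the limit is $p\theta/(1-p)=\lambda$. \qed

\subsection{Proof of Proposition~\ref{prop:shadow}}\label{app:shadow}

Neither \eqref{eq:limit} nor the computation of $k$ and its integral used Assumption~\ref{as:uniform}. With the new density,
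\[
E(Y)=\frac{1-p}{p}\int_0^M(\lambda+\rho u)K(u)\,du=\frac{1-p}{p}\,(\lambda+\rho\omega^*)\,w.
\]
Substitute this into \eqref{eq:limit}. \qed

\section{Variance Derivation}\label{app:variance}

We prove Proposition~\ref{prop:var}. Let $w_0=\Omega-\beta T^*$, and let all sums run over HIV-positive individuals. Define
\[
X_1=\sum\hat Y_i,\qquad X_2=N_{pos},\qquad X_3=\hat\Omega-\hat\beta T^*=w_0+\delta,\qquad X_4=\sum(\hat W_i-X_3).
\]
Then $\log\hat\lambda=G(X)$, where $G(x)=\log x_1-\log(N-x_2)-\log(x_3+x_4/x_2)$. By definition, $V$ is the variance of $\nabla G(EX)^\top X$. \citet{bannick} split $X_4$ into two coordinates, but $G$ depends only on their sum, so their definition gives the same $V$.

By \eqref{eq:identity} and the conditions on the calibration errors, $EX=\big(Np\theta w,\ Np,\ w_0,\ Np(w-w_0)\big)$. Thus
\[
\nabla G(EX)=\left(\frac1{Np\theta w},\ \ \frac1{Np(1-p)}-\frac{w_0}{Npw},\ \ -\frac1w,\ \ -\frac1{Npw}\right).
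\]
Up to an additive constant, $\nabla G(EX)^\top X$ is therefore
\begin{equation}\label{eq:linear}
\frac{N_{pos}}{Np(1-p)}+\frac1{\theta w}\left(\frac1{Np}\sum e_i-\theta\delta\right),
\qquad e=\hat Y-\theta(\hat W-\delta)=(Y-\theta W)+\xi.
\end{equation}
By \eqref{eq:identity}, the residual $Y-\theta W$ has mean zero given $(Q,T)$ and the calibration data, which together determine $\xi$. Hence $E(e^2)=E\{(Y-\theta W)^2\}+E(\xi^2)$. Moreover, given the calibration data and $D_1,\dots,D_N$, the $e_i$ are independent with common mean $m$.

Since $E(m)=E(\delta)=0$, the second term of \eqref{eq:linear} has mean zero given $D_1,\dots,D_N$. It is thus uncorrelated with the first term, whose variance is $1/\{Np(1-p)\}$. Using $E\{N_{pos}(N_{pos}-1)\}=N(N-1)p^2$, we find
\begin{align*}
E\left\{\left(\frac1{Np}\sum e_i-\theta\delta\right)^2\right\}
&=\frac{E(e^2)}{Np}+\frac{N-1}{N}E(m^2)-2\theta E(m\delta)+\theta^2E(\delta^2)\\
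&=\frac{E(e^2)-pE(m^2)}{Np}+E\{(m-\theta\delta)^2\}.
\end{align*}
Dividing by $\theta^2w^2$ and adding the variance of the first term proves \eqref{eq:var}. \qed

\medskip
The original variance calculation also takes $\hat\Omega=\int_0^{T^*}\hat\phi(u)\,du$, with $\hat\phi$ independent of $\hat\beta$. In that case, write $\sigma^2=E(\epsilon^2)$ and $r(s,t)=E\{\eta(s)\eta(t)\}$, and let $(A',T')$ be an independent copy of $(A,T)$. Since $\delta=\eta(T^*)-T^*\epsilon$, expanding the definitions gives the calibration moments in \eqref{eq:var}:
\begin{align*}
E(\xi^2)&=\theta^2E\{A\,r(T,T)\}+\sigma^2E(c^2), &
E(m^2)&=\theta^2E\{AA'\,r(T,T')\}+\sigma^2\{E(c)\}^2,\\
E(m\delta)&=\theta E\{A\,r(T,T^*)\}+\sigma^2T^*E(c), &
E(\delta^2)&=r(T^*,T^*)+\sigma^2(T^*)^2.
\end{align*}

\end{document}
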